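# A Short Proof of Sparse Change Detection by Sparsity Likelihood Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider many Gaussian time series, a few of which change in mean at a common time. Huang (2025) showed that both error probabilities of the sparsity likelihood (SL) algorithm tend to 0 above an explicit boundary. We give a shorter, self-contained proof. A negative moment of the likelihood reduces the Type II error to one expectation in a single normal variable. The proof keeps the original constants and also gives a rate for the Type II error.

## 1 Introduction

We observe $N$ independent time series of length $T$ and ask whether some of them change in mean at an unknown common time. When the time is known, this is essentially the sparse mixture problem of Ingster [1] and Donoho and Jin [2]. Chan and Walther [3] found how the detection boundary moves when exponentially many locations must be searched.

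Hu, Huang, Chen and Chan [4] introduced the SL score, a sum of transformed p-values, and proved that it attains the change-point boundary for independent observations. Huang [5, Theorem 1] carried the guarantee over to temporally dependent series, in particular AR(1) series.

These two papers bound the Type II error by the same argument, which is the only earlier one known to us. Each p-value is paired with an auxiliary uniform p-value. One lemma bounds the total score of the auxiliary p-values from below, and a second bounds the gain in score for pairs in a certain region. The random number of pairs that gain enough is then controlled in three ranges of sparsity.

In this work we treat the Type II error in the same way as the Type I error. The latter follows from Markov's inequality for $e^{\ell_N}$, where $\ell_N$ is the SL score. We apply Markov's inequality to $e^{-\theta\ell_N}$, with one small $\theta$ for all levels of sparsity. The expectation factorizes over the series, so only a function of one real variable remains to be bounded. The auxiliary p-values, the two lemmas and the random counts are no longer needed.

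The inequality itself is Chernoff's [6]. Ligo, Moustakides and Veeravalli [7] applied it to the oracle likelihood ratio test for sparse mixtures, and the Hellinger computations of Cai and Wu [8] are closely related. Forré [9] uses negative moments for the Type II error of general test supermartingales. Our contribution is to observe that the method loses nothing at the boundary for the SL score, although that score is not the log-likelihood ratio of the true alternative. From [4, 5] we retain the Type I bound, the use of one window near the change, and the level $x$ in (15), which goes back to [2, 3].

Section 2 describes the model and the algorithm, and Section 3 states the theorem. Section 4 discusses its scope. All proofs are in the Appendix.

## 2 Normal model with temporal dependence and the SL algorithm

Let $(X_t^n)_{1\le t\le T}$, $1\le n\le N$, be independent Gaussian series with means $\mu_t^n$. They share a known autocovariance $K(u)=Cov(X_t^n,X_{t+u}^n)$ with $K(0)=1$. The change-points $\tau_1<\dots<\tau_J$ are the times $t$ at which $\mu_t^n\ne\mu_{t+1}^n$ for some $n$. Put $\tau_0=0$ and $\tau_{J+1}=T$.

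Write $\bar X_{st}^n$ for the average of $X_{s+1}^n,\dots,X_t^n$. A window $s<t<u$ gives the p-values

$$p_{stu}^n=2\Phi(-|Z_{stu}^n|),\qquad Z_{stu}^n=\frac{\bar X_{tu}^n-\bar X_{st}^n}{\sqrt{Var(\bar X_{tu}^n-\bar X_{st}^n)}}. \tag{1}$$

For $\lambda_1,\lambda_2>0$ let $a=\frac{\lambda_1\log N}{N}$, $b=\frac{\lambda_2}{\sqrt{N\log N}}$ and $w=1-\frac a2-2b$. After collecting constant terms, the SL score of [4, 5] is

$$\ell_N(\mathbf p)=\sum_{n=1}^N\log L(p^n),\qquad L(p)=w+\frac{a}{p(2-\log p)^2}+\frac{b}{\sqrt p}. \tag{2}$$

The value of $w$ makes $\int_0^1L(p)\,dp=1$. The penalized score is

$$\ell_N^{\rm pen}(\mathbf p_{stu})=\ell_N(\mathbf p_{stu})-\log\Big(\tfrac T4\big(\tfrac1{t-s}+\tfrac1{u-t}\big)\Big). \tag{3}$$

The algorithm uses increasing sequences of positive integers $h_i$ and $d_i\le h_i$. Let $i_g=\max\{i:h_i+d_i\le g\}$. The windows at scale $i$ are

$$\mathcal A_i=\big\{(\max(0,t-h_i),\,t,\,\min(t+h_i,T)) : 0<t<T,\ t\text{ a multiple of }d_i\big\}.$$

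Given a critical value $c_T$, the algorithm reports at least one change-point exactly when

$$\ell_N^{\rm pen}(\mathbf p_{stu})\ge c_T\quad\text{for some }i\le i_T\text{ and }(s,t,u)\in\mathcal A_i. \tag{4}$$

Its later steps locate that change-point and look for others, and they do not affect the test. A Type I error is the occurrence of (4) when $J=0$. A Type II error is the failure of (4) when $J\ge1$.

## 3 Detection under AR(1) and other stationary processes

Let $v(h)=Var(\bar X^n_{t,t+h}-\bar X^n_{t-h,t})$. Dependence enters the boundary through a variance factor $B$. We allow $B$ to be any positive function on the positive integers such that

$$v(h')\le(2+o(1))\frac{B(h)}{h}\quad\text{as }h\to\infty\text{ and }h'/h\to1. \tag{5}$$

For every stationary AR(1) process, (5) holds with $B(h)=hv(h)/2$, and hence with any larger $B$. To see this, let $S(h)$ be the variance of a sum of $h$ consecutive observations. The parallelogram law gives $h^2v(h)=4S(h)-S(2h)$. If $K(u)=\varphi^{|u|}$ with $|\varphi|<1$, then $S(h)\sim\sigma^2h$ with $\sigma^2=\frac{1+\varphi}{1-\varphi}$. Thus $v(h)\sim2\sigma^2/h$, and $v(h')\sim v(h)$ when $h'\sim h$.

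REMARK 1. The formula printed for $B$ in [5, eq. (6)] contains an undefined index. It resembles $h^2v(h)$, and for independent observations it equals $2h$, so that conditions i and ii below could not hold. The proof in [5] uses $B$ only through the variance bound (5); see its eqs. (15), (19), (21) and (22). We therefore take (5) as the definition, which accommodates both $hv(h)/2$ and $h^2v(h)$. For independent observations, $B\equiv1$ gives [4, Theorem 3(a)].

The remaining assumptions are those of [5]. Let $N\to\infty$ with

$$\log T\sim N^\zeta\quad\text{for some }0<\zeta<1. \tag{6}$$

Writing $H_T=\sum_{i\le i_T}h_i/d_i$, we require

$$h_{i+1}/h_i\to1\ \text{ and }\ d_i/h_i\to0\ \text{ as }i\to\infty,\qquad \log H_T=o(\log T), \tag{7}$$

$$c_T=o(\log T),\qquad c_T-\log H_T\to\infty, \tag{8}$$

$$\lambda_1>0\text{ fixed},\qquad \lambda_2=\sqrt{\frac{\log T}{\log\log T}}. \tag{9}$$

Let $\Omega_0=\{\boldsymbol\mu:J=0\}$. For positive integers $V$ and $h$, let $\Omega_1(\Delta,V,h)$ consist of those $\boldsymbol\mu$ for which some $j$ satisfies

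$$\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j)\ge h\quad\text{and}\quad\#\{n:|\mu^n_{\tau_j+1}-\mu^n_{\tau_j}|\ge\Delta\}\ge V.$$

With $\kappa=1-\zeta$, the boundary constant is

$$\rho_Z(\beta,\zeta)=\begin{cases}\beta-\frac\kappa2&\text{if }\frac\kappa2<\beta\le\frac{3\kappa}4,\\[2pt](\sqrt\kappa-\sqrt{\kappa-\beta})^2&\text{if }\frac{3\kappa}4<\beta<\kappa.\end{cases}$$

**Theorem 1.** *Assume (5)–(9), and fix $\Delta>0$ and $0<\epsilon<1$. Then*

$$\sup_{\boldsymbol\mu\in\Omega_0}P_{\boldsymbol\mu}(\text{Type I error})+\sup_{\boldsymbol\mu\in\Omega_1(\Delta,V,h)}P_{\boldsymbol\mu}(\text{Type II error})\to0 \tag{10}$$

*in each of the following cases.*

i. $V=o\big(\frac{\log T}{\log N}\big)$ *and* $\frac h{B(h)}\ge4(1+\epsilon)\frac{\log T}{V\Delta^2}$.

ii. $V\sim N^{1-\beta}$ *with* $\frac{1-\zeta}2<\beta<1-\zeta$, *and* $\frac h{B(h)}\ge4(1+\epsilon)\rho_Z(\beta,\zeta)\frac{\log N}{\Delta^2}$.

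*Moreover, for some $\eta>0$ and all large $N$, the second supremum is at most $T^{-\eta}$ in case i and at most $\exp(-N^{\zeta+\eta})$ in case ii.*

The convergence (10) is Theorem 1 of [5]. The rates are a by-product of the proof.

## 4 Discussion

The proof uses the temporal covariance only through (5). If $S(h)\sim Ch^\alpha$ with $C>0$ and $0\le\alpha<2$, then $v(h)\sim C(4-2^\alpha)h^{\alpha-2}$, and (5) again holds with $B(h)=hv(h)/2$. Theorem 1 therefore covers stationary autoregressions of every order, an extension proposed in [5], as well as fractional Gaussian noise. The covariance may also vary with $N$, provided $h\to\infty$ and (5) holds along the sequence.

Stationarity alone is not enough. Section 5.3 gives a stationary process for which (10) fails under either normalization of $B$ in Remark 1, so a condition such as (5) cannot be dropped. That example plays no part in the proof.

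## 5 Appendix

### 5.1 Proof of Theorem 1

By (6) and (9), $b=N^{-\kappa/2+o(1)}$ and $a=o(b)$. We take $N$ large enough that $0<w<1$. Fix $\theta=\epsilon/4$ and define

$$\psi(m)=\frac1\theta\log E\,L(p)^{-\theta},\qquad\text{where }p=2\Phi(-|Z|),\quad Z\sim {\rm N}(m,1).$$

The following bounds are proved in Section 5.2.

**Lemma 1.** *For large $N$, uniformly in $m$:*

(a) $N\psi(m)\le o(\log T)$.

(b) $\psi(m)\le\log N-(1-\theta)^2m^2/2$.

(c) *Given $\frac\kappa2<\beta<\kappa$ and $r>\rho_Z(\beta,\zeta)$, there is a constant $\delta>0$ such that $\psi(m)\le-N^{\beta-\kappa+\delta}$ whenever $m^2/2\ge r\log N$.*

TYPE I ERROR. For $\boldsymbol\mu\in\Omega_0$ the p-values of a window are independent and uniform, so $E_{\boldsymbol\mu}e^{\ell_N(\mathbf p_{stu})}=1$. There are at most $T/d_i$ windows in $\mathcal A_i$, and each has penalty at least $\log\frac T{2h_i}$. By Markov's inequality and (8),

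$$P_{\boldsymbol\mu}(\text{Type I error})\le\sum_{i\le i_T}\frac T{d_i}\cdot\frac{2h_i}Te^{-c_T}=2H_Te^{-c_T}\to0. \tag{11}$$

TYPE II ERROR. Let $\boldsymbol\mu\in\Omega_1(\Delta,V,h)$, with $j$ as in the definition of that set. Relabel the series so that the first $V$ jump by at least $\Delta$ in absolute value at $\tau_j$. None of the $o(\cdot)$ terms below depends on $\boldsymbol\mu$.

In both cases $h/B(h)\to\infty$, which forces $h\to\infty$. Take $i=i_h\le i_T$. Then $h_i+d_i\le h<h_{i+1}+d_{i+1}$, so $h_i\sim h$ by (7). Let $t$ be the multiple of $d_i$ in $(\tau_j-d_i,\tau_j]$, and put $s=t-h_i$ and $u=t+h_i$. We have

$$\tau_{j-1}\le s<t\le\tau_j<u\le\tau_{j+1},$$

so $(s,t,u)\in\mathcal A_i$. The $Z_{stu}^n$ are independent ${\rm N}(m_n,1)$ variables with

$$m_n=\frac{u-\tau_j}{h_i}\cdot\frac{\mu^n_{\tau_j+1}-\mu^n_{\tau_j}}{\sqrt{v(h_i)}}.$$

Since $u-\tau_j>h_i-d_i$, conditions (5) and (7) give

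$$\frac{m_n^2}2\ge(1-o(1))\frac{\Delta^2h}{4B(h)}\quad\text{for }n\le V. \tag{12}$$

The penalty in (3) is at most $\log T$, so a Type II error implies $\ell_N(\mathbf p_{stu})<c_T+\log T$. Apply Markov's inequality to $e^{-\theta\ell_N(\mathbf p_{stu})}$. Independence, followed by (8) and Lemma 1(a) for $n>V$, gives

$$\begin{aligned}\frac1\theta\log P_{\boldsymbol\mu}(\text{Type II error})&\le c_T+\log T+\sum_{n=1}^N\psi(m_n)\\&\le(1+o(1))\log T+\sum_{n=1}^V\psi(m_n).\end{aligned} \tag{13}$$

PROOF OF THEOREM 1i. By (12), Lemma 1(b) and $V\log N=o(\log T)$, the right side of (13) is at most

$$\big[1-(1-\theta)^2(1+\epsilon)+o(1)\big]\log T.$$

The claim follows because $(1-\theta)^2(1+\epsilon)\ge(1-\frac\epsilon2)(1+\epsilon)>1$.

PROOF OF THEOREM 1ii. By (12), Lemma 1(c) applies to every $n\le V$ with $r=(1+\frac\epsilon2)\rho_Z(\beta,\zeta)$. The right side of (13) is therefore at most

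$$(1+o(1))N^\zeta-VN^{\beta-\kappa+\delta}=-(1+o(1))N^{\zeta+\delta},$$

and the claim follows with $\eta=\delta/2$. ∎

### 5.2 Proof of Lemma 1

We use three elementary facts about the normal distribution:

- $p=2\Phi(-|Z|)\le e^{-Z^2/2}$;
- $\log\Phi(-z)\sim-z^2/2$ as $z\to\infty$;
- for each $z\ge0$, $P(|Z|\ge z)$ is smallest when $m=0$.

(a) By (2), $L(p)\ge w(1+b/\sqrt p)$, that is, $L(p)^{-1}\le w^{-1}\big(1-\frac b{b+\sqrt p}\big)$. Jensen's inequality and $\log(1-y)\le-y$ give

$$\psi(m)\le\log E\,L(p)^{-1}\le-\log w-G(m),\qquad\text{where }G(m)=E\frac b{b+\sqrt p}. \tag{14}$$

The last integrand increases with $|Z|$, so

$$G(m)\ge G(0)=\int_0^1\frac{b\,dp}{b+\sqrt p}=2b-2b^2\log(1+1/b).$$

As $-\log w=2b+O(a+b^2)$, the terms $2b$ cancel in (14). Hence

$$N\psi(m)\le O(Na+Nb^2\log N)=O(\log N+\lambda_2^2)=o(\log T).$$

(b) The function $p^\theta(2-\log p)^2$ is bounded on $(0,1]$, so it is at most $\lambda_1\log N$ for large $N$. The middle term of $L$ in (2) then shows that $L(p)\ge N^{-1}p^{\theta-1}$. Also $p\le e^{-Z^2/2}\le e^{m^2/2-mZ}$. With $\gamma=\theta(1-\theta)$ we obtain

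$$E\,L(p)^{-\theta}\le N^\theta E\,e^{\gamma(m^2/2-mZ)}=N^\theta e^{-\gamma(1-\gamma)m^2/2}.$$

This proves (b), since $\gamma(1-\gamma)\ge\theta(1-\theta)^2$.

(c) Write $\rho=\rho_Z(\beta,\zeta)$. Let $x=2\sqrt\rho$ if $\beta\le\frac{3\kappa}4$, and $x=\sqrt\kappa$ otherwise. Then

$$\sqrt\rho<x\le\sqrt\kappa\qquad\text{and}\qquad(x-\sqrt\rho)^2=\frac{x^2+\kappa}2-\beta. \tag{15}$$

Indeed, both sides of the equation equal $\rho$ for the first choice of $x$ and $\kappa-\beta$ for the second. Lowering $r$ only strengthens (c), so we may assume $\rho<r<x^2$.

If $m^2/2\ge r\log N$, the event $|Z|\ge x\sqrt{2\log N}$ has probability at least

$$\Phi\big(-(x-\sqrt r)\sqrt{2\log N}\big)=N^{-(x-\sqrt r)^2+o(1)}.$$

On this event $\sqrt p\le N^{-x^2/2}$, and so $\frac b{b+\sqrt p}\ge N^{(x^2-\kappa)/2+o(1)}$ because $x^2\le\kappa$. Multiplying the two bounds and using (15),

$$G(m)\ge N^{\beta-\kappa+2\delta+o(1)},\qquad\text{where }2\delta=(x-\sqrt\rho)^2-(x-\sqrt r)^2>0.$$

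Since $\beta>\kappa/2$, we have $-\log w=O(b)=o(N^{\beta-\kappa})$. Now (c) follows from (14). ∎

### 5.3 Condition (5) cannot be dropped

Take $K(u)=\cos2u$, for which $v(h)=4\sin^4h/(h^2\sin^21)$. Let $B(h)$ be either $hv(h)/2$ or $h^2v(h)$. By Dirichlet's approximation theorem, $|\sin h|\le\pi/h$ for infinitely many $h$. Along these $h$ take $V=1$, the largest $T$ allowed by condition i, and $N=\lceil(\log T)^{1/\zeta}\rceil$. Then $h=O((\log T)^{1/5})$.

Choose a grid that satisfies (7) and has $|\sin h_i|\ge\sin\frac12$ for all $i$. One is obtained from any grid satisfying (7) by doubling each $h_i$ and adding 1 where necessary. Let $c_T=\log H_T+(\log T)^{4/5}$, which satisfies (8).

At most $6H_T=T^{o(1)}$ windows have $h_i\ge T/6$. Hence some interval $[\tau-h,\tau+h]\subset[T/3,2T/3]$ contains none of their points $s,t,u$. Set $\mu_t^1=\Delta$ on $(\tau-h,\tau]$ and $\mu_t^1=-\Delta$ on $(\tau,\tau+h]$, with all other means zero. Then $\boldsymbol\mu\in\Omega_1(\Delta,1,h)$.

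We have $EZ^1_{stu}=0$ for these long windows, and also for the shorter windows that are cut off at $0$ or $T$. For every other window,

$$|EZ^1_{stu}|\le\frac{2h\Delta}{h_i\sqrt{v(h_i)}}=O(h).$$

Since $L(p)$ decreases and $pL(p)$ increases, $|\log L(p)-\log L(q)|\le|\log p-\log q|$. Also $|\frac d{dz}\log\Phi(-z)|\le1+z$ for $z\ge0$. There are at most $T^2$ windows, so with probability tending to 1 all of them satisfy $|Z^1_{stu}-EZ^1_{stu}|\le3\sqrt{\log T}$.

On that event, adding $\boldsymbol\mu$ to the noise changes every score by $O(h\sqrt{\log T})=O((\log T)^{7/10})$. Apply (11) with $c_T$ lowered by this amount. It shows that the probability of (4) tends to 0, so the Type II error probability tends to 1.
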